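# Minimax Model Size for Category-Adaptive Variable Screening under Response-Selective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Category-adaptive screening looks for the predictors that matter for one category of a multi-class response. Xie, Lin, Yan and Tang (2020) state that its guarantees carry over unchanged from prospective to response-selective samples. We show that this fails with three or more categories, and we bound from both sides the number of predictors that a sure screening procedure must retain when the population prevalences are unknown. The bounds are worst-case, at a fixed coverage probability, over a model-free class. The class has $R\ge3$ categories with prevalences of order $1/R$, at most $s$ active predictors among $p$, inactive marginal utilities at most $b$, and a small gap $m$ between active and inactive utilities.

Given a sufficient multiple of $m^{-2}\log(pR)$ observations per category, the minimax size is $\min\{p,s(1+b/m)^{(R-2)/2}\}$, up to a factor $C^R$. A prospective pilot sample of size $N$ replaces $b$ by $\min(b,\sqrt{R/N})$.

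A phase transition occurs even when $b=0$. Take a balanced sample of size $n$ with no pilot, $R\asymp n^\xi$, $m\asymp n^{-\kappa}$, $2\kappa+\xi<1$ and $s\le n$. If $2\kappa+3\xi<2$ and $\log p$ is at most a small power of $n$, the minimax size is of order $\min(p,Rs)$ and is attained in polynomial time. If $2\kappa+3\xi>2$, it is at least of order $\min\{p,s\exp(cn^{2\kappa+3\xi-2})\}$.

**Keywords:** Case-control sampling; Categorical response; Feature screening; Minimax lower bound; Unknown prevalence

## 1 Introduction

Feature screening reduces a very large set of predictors to a short list that contains the important ones with high probability. Fan and Lv (2008) introduced it for linear regression. For a categorical response, Mai and Zou (2013) used the Kolmogorov distance, Cui et al. (2015) a mean-variance index, and Pan et al. (2016) pairwise differences of means. Xie et al. (2020) gave each category its own active set and screened it with a one-versus-rest rank statistic. They allowed both the dimension and the number of categories to diverge.

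Categorical data are often collected separately from each category, in proportions chosen by the investigator. Such a response-selective sample carries no direct information about the population prevalences. This does no harm to the slopes of a logistic regression (Prentice and Pyke 1979), and Theorem 2 of Xie et al. (2020) asserts that it does no harm to category-adaptive screening.

With three or more categories, however, "the rest" is a mixture whose weights depend on the design. Qin et al. (2025) noted that one-versus-rest screening utilities depend on these weights, and Choi (2026) made a related observation for conformal selection. These observations concern particular statistics and leave open what the best procedure can do. Lower bounds are known for dimension reduction in Gaussian regression (Verzelen 2012) and for Gaussian classification with many classes (Abramovich and Pensky 2019), but unknown prevalences play no part in them. We know of no published minimax result on the model size in the present problem.

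This paper studies that model size over all procedures. First, when inactive predictors have some marginal association with the response, every category beyond the second multiplies the required size by about the square root of the background-to-gap ratio. We give a new ranking that attains this size, up to a factor $C^R$, and we quantify the value of a prospective pilot sample. Second, when inactive predictors have zero utility, the cost can be reduced to a factor of order $R$. This requires about $\sqrt R/m$ observations from the category of interest, a requirement that has no counterpart under prospective sampling.

Several tools come from other areas.

- The exponent $(R-2)/2$ comes from approximating convex bodies by polytopes (Bronshtein and Ivanov 1975; Naszódi et al. 2020). The same geometry underlies robust coresets and regret-minimizing sets (Agarwal et al. 2008, 2017).
- Nearly orthogonal vectors, and the amplification of errors by the square root of the dimension, appear in work on misspecified linear models in bandits and reinforcement learning (Du et al. 2020; Lattimore et al. 2020).
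- To pass from marginal utilities to active sets, we hide the response in low-order digits, an idea of Shah and Peters (2020).

Section 2 gives the procedures and the bounds. Section 3 works out three examples, including a direct counterexample to Theorem 2 of Xie et al. (2020). Section 4 concludes, and the proofs are in the Appendix.

## 2 Main results and methodologies

### 2.1 The minimax model size

Let $Y\in\{1,\dots,R\}$, with $R\ge3$ and prevalences $\pi_t=\Pr(Y=t)$. Let $\boldsymbol X=(X_1,\dots,X_p)^\top$ be supported on a rectangle and have a positive density there. Fix a category $r$ and put $W_r=I(Y=r)$. The active set $\mathcal A_r$ is the smallest set of coordinates of which $\Pr(Y=r\mid\boldsymbol X)$ is almost surely a function. Its complement is $\mathcal I_r$.

Write $F_{j,t}$ for the distribution function of $X_j$ given $Y=t$. The utility of Xie et al. (2020) is

$$
\tau_{j,r}=E\{F_{j,r}(X_j)\}-\frac12=\sum_{t\ne r}\pi_t\theta_{j,rt},\qquad \theta_{j,rt}=\int F_{j,r}\,dF_{j,t}-\frac12. \tag{1}
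$$

For each $t$ we observe $n_t\ge1$ independent draws of $\boldsymbol X$ given $Y=t$. Put $n=\sum_tn_t$ and $n_{\min}=\min_tn_t$. We may also observe a pilot sample of $N\ge0$ independent draws of $(\boldsymbol X,Y)$ from the population. All these samples are independent.

Throughout, $1\le s<p$, $0<m\le1/256$, $0\le b\le1/2$ and $0<\delta\le1/2$. The letters $c$ and $C$ denote positive absolute constants. We use the following conditions.

(A1). $1/(2R)\le\pi_t\le2/R$ for all $t$.

(A2). $1\le|\mathcal A_r|\le s$.

(A3). $\min_{j\in\mathcal A_r}|\tau_{j,r}|-\max_{j\in\mathcal I_r}|\tau_{j,r}|\ge m$.

(A4). $\max_{j\in\mathcal I_r}|\tau_{j,r}|\le b$.

Conditions (A1) and (A3) are finite-sample forms of Conditions (C1) and (C4) of Xie et al. (2020). Condition (A3) also gives their (C2) when $m\asymp n^{-\kappa}$. Condition (A4) records the background level and is vacuous for $b=1/2$.

Call a possibly randomized procedure $\hat{\mathcal S}$ *valid* if $\Pr(\mathcal A_r\subset\hat{\mathcal S})\ge1-\delta$ for every population satisfying (A1)–(A4). The *minimax model size* $d^*$ is the least $d$ for which some valid procedure always has $|\hat{\mathcal S}|\le d$.

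With a prospective sample of size $n$, Theorem 1 of Xie et al. (2020) shows that size $s$ suffices once $R\log(np)=o(nm^2)$. Thus $d^*/s$ measures the cost of selective sampling.

**Remark 1.** Xie et al. (2020) draw the sampled labels independently, with design probabilities $p_t^*$. Our upper bounds then apply conditionally on the labels. Our lower bounds hold with the same proofs, with $n_r$ replaced by $np_r^*\ge1$. For $R=2$ the sum in (1) has one term, so the design does not change the ranking.

### 2.2 Screening with a general background

Let $\hat\theta_{j,rt}$ be the proportion of pairs, one observation from category $r$ and one from category $t$, in which the first value of $X_j$ is at most the second, minus $1/2$. Let $\hat\pi$ be the vector of label frequencies in the pilot sample, and define

$$
\rho=\min\left\{2,\sqrt{\frac{2\{R+\log(1/\delta)\}}N}\right\},\qquad \Lambda=1+\frac{\min(b,\rho)}m .
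$$

If $N=0$, take $\rho=2$ and let $\hat\pi$ be any probability vector. Let $\mathcal U$ be the set of probability vectors $u$ with $\|u-\hat\pi\|_1\le\rho$.

Put $T_j(u)=|\sum_{t\ne r}u_t\hat\theta_{j,rt}|$, and let $T_{(s+1)}(u)$ be the $(s+1)$th largest of $T_1(u),\dots,T_p(u)$. We rank the predictors by

$$
\hat\omega_j=\sup_{u\in\mathcal U}\frac{\{T_j(u)-T_{(s+1)}(u)\}_+}{\min\{T_j(u),\rho\}}, \tag{2}
$$

where $0/0=0$. A predictor ranks highly if some plausible prevalence vector puts it in the top $s$ by a clear margin. The ranking does not use $m$ or $b$.

**THEOREM 1.** *Suppose that (A2)–(A4) hold and $n_{\min}\ge32m^{-2}\log(4pR/\delta)$. Let $\hat{\mathcal A}_r=\{j:\hat\omega_j>1/(2\Lambda)\}$.*

*(i) (Sure screening property) $\Pr(\mathcal A_r\subset\hat{\mathcal A}_r)\ge1-\delta$.*

*(ii) (Model size) For every data set, $|\hat{\mathcal A}_r|\le C^Rs\Lambda^{(R-2)/2}$.*

*(iii) (Sufficient pilot size) If $N>8\{R+\log(1/\delta)\}/m^2$, then with probability at least $1-\delta$ the $s$ highest ranked predictors include $\mathcal A_r$.*

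No procedure can improve the exponent in part (ii).

**THEOREM 2.** *Let $n_1,\dots,n_R$ be any finite sample sizes.*

*(i) (Lower bound) $d^*\ge c^R\min\{p,s\Lambda^{(R-2)/2}\}$.*

*(ii) (No pilot sample) If $N=0$, then, with $C_0=44800$,*

$$
d^*\ge(1-\delta)\,s\min\left\{\lfloor p/s\rfloor,\ \Big(\frac b{C_0m}\Big)^{(R-2)/2}\right\}.
$$

*Both bounds remain true if validity is required only for populations that satisfy (A1)–(A4) for all $R$ categories simultaneously.*

Under the sample size condition of Theorem 1, the two theorems give

$$
c^R\min\{p,s\Lambda^{(R-2)/2}\}\le d^*\le C^R\min\{p,s\Lambda^{(R-2)/2}\}. \tag{3}
$$

For fixed $R$, this determines $d^*$ up to constants, jointly in $p,s,m,b,N$ and $\delta$.

**Remark 2.** The proof of Theorem 1 allows $\mathcal U$ in (2) to be replaced by a subset that is an $(m/4)$-net in $\ell_1$. Such a net needs at most $(1+8\rho/m)^{R-1}$ points, and each point requires one sorting of $p$ numbers.

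### 2.3 Screening with a small background and many categories

The factors $c^R$ and $C^R$ make (3) uninformative when $R$ diverges and $b$ is small. This includes the basic case in which every inactive predictor is independent of $W_r$. We treat it with a second procedure, which uses no pilot sample.

A *replicate* consists of one unused observation $\boldsymbol X^{(t)}$ from each category $t$. It gives a $p\times(R-1)$ matrix $Z$ with entries $I(X_j^{(r)}\le X_j^{(t)})-1/2$, $t\ne r$. Put

$$
L=\lceil\log_2p\rceil,\qquad V=\lceil8\log(sL/\delta)\rceil,\qquad \ell=\lfloor n_{\min}/(2LV)\rfloor .
$$

A *vote* on a set $S$ of more than $400Rs$ predictors uses only the rows in $S$, and has four steps.

1. Partition $S$ uniformly at random into $\lfloor|S|/(16R)\rfloor$ groups whose sizes differ by at most one.
2. Let $\bar Z$ be the mean of $\ell$ replicates. Let $\Pi$ be the block-diagonal orthogonal projection whose block for a group projects onto the column space of that group's rows of $\bar Z$.
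3. Take $\ell$ further replicates $Z_1',\dots,Z'_\ell$, with mean $\bar Z'$. With $g_j$ the $j$th column of $I-\Pi$, compute
$$
\Psi_j=\|g_j^\top\bar Z'\|_2^2+\ell^{-2}\sum_{i=1}^\ell\|g_j^\top Z_i'\|_2^2 .
$$
4. Flag $j$ if $\Pi_{jj}>1/2$ or if $\Psi_j$ is among the $\lfloor|S|/8\rfloor$ largest scores.

Start with $S=\{1,\dots,p\}$. While $|S|>400Rs$, take $V$ independent votes and keep the predictors flagged at least $V/2$ times. Denote the final set by $\tilde{\mathcal A}_r$.

The procedure runs in polynomial time and does not use $m$ or $b$. Its outer loop is sequential halving (Karnin et al. 2013). The second term of $\Psi_j$ plays the role of the variance term in an empirical Bernstein bound (Maurer and Pontil 2009).

**THEOREM 3.** *Suppose that (A1)–(A4) hold with $b\le m/(24\sqrt R)$, and that*

$$
n_{\min}\ge C\left(\frac1{m^2}+\frac{\sqrt R}m\right)LV
$$

*for a sufficiently large absolute constant $C$. Then $|\tilde{\mathcal A}_r|\le400Rs$ and $\Pr(\mathcal A_r\subset\tilde{\mathcal A}_r)\ge1-\delta$.*

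The next theorem shows that the size $Rs$ is optimal. It also shows that, when $p\gg Rs$, the restriction on $b$ and the term $\sqrt R/m$ are necessary up to logarithmic factors.

**THEOREM 4.** *Let $N=0$ and*

$$
\gamma=\min\left[\frac14,\ \max\left\{\frac b{4m},\frac1{64mn_r}\right\}\right].
$$

*Then*

$$
d^*\ge\frac1{16}\min\left[p,\ s\max\{R,\exp(R\gamma^2/8)\}\right].
$$

*For $b=0$, this remains true if validity is required only for populations in which each inactive predictor is independent of $W_r$.*

**COROLLARY 1.** *Let $N=0$ and $b=0$, and fix $\delta$. Suppose that $s\le n$, $R\asymp n^\xi$, $m\asymp n^{-\kappa}$ and $n_t\asymp n/R$ uniformly in $t$, where $\xi>0$, $\kappa\ge0$ and $2\kappa+\xi<1$.*

*(i) (Below the boundary) If $2\kappa+3\xi<2$ and $\log p=O(n^\alpha)$ with $0<\alpha<\min(1-2\kappa-\xi,\ 1-\kappa-3\xi/2)$, then $d^*\asymp\min(p,Rs)$.*

*(ii) (Above the boundary) If $2\kappa+3\xi>2$, then for some $c'>0$ and all large $n$,*

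$$
d^*\ge\tfrac1{16}\min\{p,\ s\exp(c'n^{2\kappa+3\xi-2})\}.
$$

The range $2\kappa+\xi<1$ is Condition (C3) of Xie et al. (2020). Under selective sampling it splits in two. In the triangle with vertices $(\kappa,\xi)=(0,2/3)$, $(0,1)$ and $(1/4,1/2)$, no valid procedure reduces a superpolynomial number of predictors to a polynomial number.

**Remark 3.** The populations behind Theorems 2 and 4 have very irregular regression functions, chosen according to the sample size. They belong to the model-free class, and prospective screening succeeds on them. The irregularity serves only to make the predictors of largest utility the active ones. If the target is instead defined as the $s$ predictors of largest population utility, the same lower bounds hold with densities that are constant on a grid of four cells per coordinate.

## 3 Examples

**Example 1 (A reversed ranking).** Let $R=3$, $r=1$, $\pi=(1/4,1/4,1/2)$ and $g(x)=2x-1$. On $[0,1]^p$, take the class densities

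$$
f_1=1,\qquad f_2=1-\tfrac14g(x_1)+\tfrac12g(x_2),\qquad f_3=1+\tfrac14g(x_1)-\tfrac14g(x_2).
$$

The population density of $\boldsymbol X$ is $1+g(x_1)/16$. Hence $\mathcal A_1=\{1\}$ and $\tau_{1,1}=1/96$, and every other predictor is independent of $W_1$.

Now sample the three categories in equal proportions. Then the assumptions of Theorem 2 of Xie et al. (2020) hold for $r=1$, but the sampled density is $1+g(x_2)/12$. Their statistic therefore converges to $0$ for the active predictor $X_1$ and to $1/72$ for the inactive predictor $X_2$. This contradicts parts (i) and (ii) of that theorem. The step that fails in its proof is the identity $\zeta_j^*(r)=\zeta_j(r)$: the design preserves $F_{j,r}$ but changes the distribution against which it is integrated.

**Example 2 (The rule $n/\log n$).** Fix $R$, $\delta$ and $b>0$. Let $n_t\asymp n$, $m\asymp n^{-\kappa}$, $s\asymp n^\lambda$ and $N+1\asymp n^\nu$. Suppose that $p\ge n$ and $\log p=o(n^{1-2\kappa})$. By (3), a valid procedure of the customary size $\lfloor n/\log n\rfloor$ exists for large $n$ if and only if

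$$
\lambda+\frac{(R-2)(2\kappa-\nu)_+}4<1 .
$$

With ten categories, one active predictor and no pilot, this requires $\kappa<1/4$. Prospective sampling allows every $\kappa<1/2$.

**Example 3 (Screening that removes little).** Let $N=0$, $s=1$, $b\ge2C_0m$ and $R\ge2+2\log_2p$. Theorem 2(ii) gives $d^*\ge(1-\delta)p$ for every $n$. A random subset of size $\lceil(1-\delta)p\rceil$, chosen without looking at the data, is therefore exactly minimax.

For $b=0$, take $m$ fixed, $R\asymp n^{3/4}$ and $\log p\asymp n^{1/5}$. A prospective sample ranks the predictors consistently. With a balanced selective sample and no pilot, Corollary 1 gives $d^*\ge p/16$ for large $n$.

## 4 Conclusion

With three or more categories, unknown prevalences change the worst-case difficulty of category-adaptive screening. Against a general background, more selectively sampled observations cannot remove the cost, while a pilot of order $R/m^2$ labels can. Against a zero background, a factor of order $R$ remains, and it is attainable only when the category of interest has about $\sqrt R/m$ observations or more.

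Some gaps remain. The two sides of (3) differ by a factor exponential in $R$. The sample size in Theorem 3 contains the factor $LV$, so Corollary 1 gives neither the exact range of $\alpha$ nor the behavior on the boundary. Our lower bounds also do not exclude smaller models under smoothness or parametric assumptions on $\Pr(Y=r\mid\boldsymbol X)$.

## Appendix

We use three published results.

(F1) (Naszódi et al. 2020). If $\mathcal K\subset\mathbb R^D$ is a convex body with center of mass zero and $0<\epsilon<1/2$, then some polytope $P$ with at most $C^D\epsilon^{-(D-1)/2}$ vertices satisfies $(1-\epsilon)\mathcal K\subset P\subset\mathcal K$.

(F2) (Vaaler 1979). The intersection of $[-1,1]^R$ with a $q$-dimensional linear subspace has $q$-dimensional volume at least $2^q$.

(F3) (Hoeffding 1963, Section 5). For a two-sample statistic such as $\hat\theta_{j,rt}$, whose kernel has range of length one, $\Pr(|\hat\theta_{j,rt}-\theta_{j,rt}|\ge\epsilon)\le2\exp\{-2\min(n_r,n_t)\epsilon^2\}$.

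**LEMMA 1.** *Let $0<\epsilon\le1$. Suppose that a $K\times K$ matrix $M$ has rank at most $R-1$, nonzero diagonal entries, and $|M_{jk}|\le(1-\epsilon)|M_{kk}|$ for $j\ne k$. Then $K\le C^R\epsilon^{-(R-2)/2}$.*

*Proof of Lemma 1.* Scale the columns so that $M_{kk}=1$. Let $\mathcal K$ be the convex hull of the rows $M_{j\cdot}$ and their negatives. It is a symmetric convex body in the row space. Apply (F1) with $\epsilon/3$ to obtain $P$.

For each vertex $y$ of $P$, fix a representation $y=\sum_j\lambda_jM_{j\cdot}$ with $\sum_j|\lambda_j|\le1$. For each $k$, some vertex has $y_k\ge1-\epsilon/3$, because $(1-\epsilon/3)M_{k\cdot}\in P$. At that vertex,

$$
1-\epsilon/3\le|\lambda_k|+(1-\epsilon)(1-|\lambda_k|),
$$

so $|\lambda_k|\ge2/3$. A vertex can satisfy this for only one $k$. Hence $K$ is at most the number of vertices. ∎

**LEMMA 2.** *For every data set and $0<\epsilon\le1$,*

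$$
|\{j:\hat\omega_j>\epsilon\}|\le C^Rs\epsilon^{-(R-2)/2},\qquad |\{j:\hat\omega_j>1\}|\le s .
$$

*Proof of Lemma 2.* Let $J=\{j:\hat\omega_j>\epsilon\}$. For $k\in J$, choose $u_k\in\mathcal U$ at which the ratio in (2) exceeds $\epsilon$. The set $S_k=\{j:T_j(u_k)>T_{(s+1)}(u_k)\}$ contains $k$ and has at most $s$ elements.

Join distinct $j,k\in J$ if $j\in S_k$ or $k\in S_j$. This graph has at most $(s-1)|J|$ edges. By Turán's theorem it has an independent set $J'$ with $|J'|\ge|J|/(2s-1)$. For distinct $j,k\in J'$,

$$
T_j(u_k)\le T_k(u_k)-\epsilon\min\{T_k(u_k),\rho\}. \tag{A.1}
$$

Let $w_k$ be $u_k$ with its $r$th coordinate deleted. Let $a_k=\pm(\hat\theta_{k,rt})_{t\ne r}$, with the sign chosen so that $a_k^\top w_k=T_k(u_k)>0$. Split $J'$ into $J_0=\{k:T_k(u_k)\le\rho\}$ and $J_1=J'\setminus J_0$. On $J_0$, the matrix $(a_j^\top w_k)$ satisfies Lemma 1 by (A.1).

Suppose that $J_1$ is nonempty. Put $\lambda=\max_{k\in J_1}\|w_k\|_1$ and $\tilde w_k=\lambda w_k/\|w_k\|_1$. Since $\|w_j-w_k\|_1\le2\rho$, we have $\|\tilde w_k-w_k\|_1\le2\rho$ and $\|\tilde w_j-\tilde w_k\|_1\le6\rho$.

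For $j,k\in J_1$, define $\Delta_{jk}=(a_k-a_j)^\top\tilde w_k$. The scale factors are at least one, so (A.1) gives $\Delta_{jk}\ge\epsilon\rho$ for $j\ne k$. Also, because $\|a_k-a_j\|_\infty\le1$,

$$
\Delta_{jk}+\Delta_{kj}=(a_k-a_j)^\top(\tilde w_k-\tilde w_j)\le6\rho .
$$

Thus every $\Delta_{jk}$ lies in $[0,6\rho]$. Fix $o\in J_1$ and set

$$
M_{jk}=6\rho+\Delta_{ok}-\Delta_{jk}=(a_j-a_o+6\rho\lambda^{-1}\mathbf 1)^\top\tilde w_k .
$$

This matrix has nonnegative entries and rank at most $R-1$. Moreover $6\rho\le M_{kk}\le12\rho$, and for $j\ne k$,

$$
M_{jk}\le M_{kk}-\epsilon\rho\le(1-\epsilon/12)M_{kk}.
$$

So Lemma 1 applies on $J_1$ with $\epsilon/12$. Adding the bounds for $J_0$ and $J_1$ and multiplying by $2s-1$ proves the first claim.

The numerator in (2) is at most $T_j(u)$. Hence $\hat\omega_j>1$ implies $T_j(u)-T_{(s+1)}(u)>\rho$ for some $u\in\mathcal U$. Replacing $u$ by $\hat\pi$ changes each of the two terms by at most $\rho/2$. Therefore $T_j(\hat\pi)>T_{(s+1)}(\hat\pi)$, which holds for at most $s$ indices. ∎

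*Proof of Theorem 1.* By (F3), with probability at least $1-\delta/2$ we have $|\hat\theta_{j,rt}-\theta_{j,rt}|\le m/8$ for all $j$ and $t$. If $\rho=2$, then $\pi\in\mathcal U$. Otherwise, Hoeffding's inequality and a union bound over sets of categories give

$$
\Pr(\pi\notin\mathcal U)\le2^R\exp(-N\rho^2/2)=(2/e)^R\delta\le\delta/2 .
$$

Work on the intersection of the two good events. Take $u\in\mathcal U$ with $\|u-\pi\|_1\le m/4$. Then $T_j(u)$ is within $m/4$ of $|\tau_{j,r}|$ for every $j$.

Let $\beta=\max_{j\in\mathcal I_r}|\tau_{j,r}|\le b$. By (A2), $T_{(s+1)}(u)\le\beta+m/4$. By (A3), $T_j(u)\ge\beta+3m/4$ for $j\in\mathcal A_r$. For such $j$,

$$
\hat\omega_j\ge\max\left\{\frac{m/2}\rho,\ \frac{m/2}{b+3m/4}\right\}>\frac1{2\Lambda}.
$$

This proves (i). Part (ii) is Lemma 2 with $\epsilon=1/(2\Lambda)$. In (iii) we have $\rho<m/2$, so every active predictor has $\hat\omega_j>1$, and the second claim of Lemma 2 applies. ∎

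For the lower bounds, call a population $Q$ *simple* if it satisfies (A1) and its class densities $f_t$ on $[0,1)^p$ are positive and depend only on $\lfloor4x_1\rfloor,\dots,\lfloor4x_p\rfloor$. We also write $Q$ for the resulting law of the data.

**LEMMA 3.** *Let $Q$ be simple. Let $B$ be a set of $s$ indices such that, under $Q$,*

$$
\min_{j\in B}|\tau_{j,r}|-\max_{j\notin B}|\tau_{j,r}|>m,\qquad \max_{j\notin B}|\tau_{j,r}|\le b. \tag{A.2}
$$

*Then every valid procedure satisfies $Q(B\subset\hat{\mathcal S})\ge1-\delta$.*

*Validity is needed only for populations in which $(\boldsymbol X_{B^c},Y)$ has the same law as under $Q$. If (A.2) holds for every category, these populations can be taken to satisfy (A1)–(A4) for every category.*

*Proof of Lemma 3.* For a positive integer $H$, define three digits of $x\in[0,1)$:

$$
z_1(x)=\lfloor4x\rfloor,\qquad z_2(x)=\lfloor4Hx\rfloor\bmod H,\qquad z_3(x)=\lfloor4HRx\rfloor\bmod R .
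$$

Under each $f_t$, the second and third digits of all coordinates are uniform, mutually independent, and independent of the first digits.

Fix $j_0\in B$. For a map $h:\{0,\dots,H-1\}\to\mathbb Z/R\mathbb Z$, let $P_h$ have the prevalences of $Q$ and the class densities

$$
R\,f_t(x)\,I\Big\{\sum_{j\in B}z_3(x_j)+h(z_2(x_{j_0}))\equiv t\pmod R\Big\}.
$$

Under $f_t$, the congruence has conditional probability $1/R$ given $\boldsymbol X_{B^c}$ and all first and second digits. So these are densities, and the joint law of $Y$, $\boldsymbol X_{B^c}$ and those digits is unchanged.

In particular, the utilities outside $B$ are unchanged. The order of two independent draws of a coordinate is determined by their first two digits, unless their second digits agree. That event has probability $1/H$. Hence the utilities in $B$ change by at most $1/H$, for every category.

Under $P_h$, the density of $\boldsymbol X$ is positive on the cube, and the congruence determines $Y$ from $\boldsymbol X_B$. Each indicator $I(Y=t)$ depends on every coordinate in $B$, through its third digit. Thus $\mathcal A_t=B$ for all $t$. For large $H$, it follows that every $P_h$ satisfies (A1)–(A4) for each category for which (A.2) holds.

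Now choose $h$ uniformly at random, and condition on the labels of all $n+N$ observations. Consider the set of samples in which the values $z_2(x_{j_0})$ are all distinct. On this set, the average over $h$ of the joint density under $P_h$ equals the joint density under $Q$, because the relevant values of $h$ are independent and uniform. The complement of the set has $Q$-probability at most $(n+N)^2/H$. Validity therefore gives

$$
Q(B\not\subset\hat{\mathcal S})\le\delta+(n+N)^2/H .
$$

Let $H\to\infty$. ∎

In both lower bounds, $B_1,\dots,B_K$ are disjoint sets of $s$ indices, and $E_k=\{B_k\subset\hat{\mathcal S}\}$. If $|\hat{\mathcal S}|\le d$, then for any law $Q_0$ of the data,

$$
d\ge s\sum_{k=1}^KQ_0(E_k). \tag{A.3}
$$

*Proof of Theorem 2.* Put $q=R-2$ and $\eta=\min(b,\rho)$.

**Step 1: realizing linear utilities.** Let $\sigma_t=1$ for $t\le\lfloor R/2\rfloor$ and $\sigma_t=-1$ otherwise. Let $\pi^0$ spread mass $1/2$ evenly over each of these two groups. Then $3/(4R)\le\pi_t^0\le3/(2R)$ and $\sigma^\top\pi^0=0$.

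For functions on $[0,1)$, define the skew-symmetric bilinear form

$$
\Omega(f,g)=\frac12\iint\operatorname{sign}(y-x)f(x)g(y)\,dx\,dy .
$$

If $X_j$ has densities $f$ and $g$ in categories $r$ and $t$, then $\theta_{j,rt}=\Omega(f,g)$.

Let $\phi$ and $\psi$ take the values $(1,-1,-1,1)$ and $(-1,3,-3,1)$ on the four quarters of $[0,1)$. Both integrate to zero, and direct calculation gives $\Omega(1,\phi)=\Omega(1,\psi)=0$ and $\Omega(\phi,\psi)=1/8$.

For $a\in\mathbb R^R$ with $\|a\|_\infty\le1/128$, say that $X_j$ has *type* $a$ if its density in category $t$ is $1+\sigma_t\phi/2+16a_t\psi$. This density is at least $1/8$, and $\theta_{j,rt}=\sigma_ra_t-a_r\sigma_t$. Hence, whenever $\sigma^\top\pi=0$,

$$
|\tau_{j,r}|=|a^\top\pi|\quad\text{for every category }r. \tag{A.4}
$$

In this proof the predictors are independent given $Y$. Those not assigned a type are uniform in every category, so their utilities are zero.

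Giving $s$ predictors the type $2m\mathbf 1$, with prevalences $\pi^0$, and applying Lemma 3 shows that $d^*\ge s$. This proves both parts when $\eta<C_0m$. Assume from now on that $\eta\ge C_0m$.

**Step 2: many prevalence vectors, each favoring its own block.** The subspace $\mathcal V=\{v:\mathbf 1^\top v=\sigma^\top v=0\}$ has dimension $q$ and is orthogonal to $\pi^0$. Put $\epsilon^2=3200m/\eta$. Take a maximal family $v_1,\dots,v_{K_0}$ in $\mathcal V\cap[-1,1]^R$ with pairwise Euclidean distances at least $\epsilon\sqrt R$.

The balls of that radius around these points cover the section. Each has volume at most $(18\epsilon^2R/q)^{q/2}\le(54\epsilon^2)^{q/2}$. By (F2),

$$
K_0\ge(14\epsilon^2)^{-q/2}=\{\eta/(C_0m)\}^{q/2}.
$$

Let $K=\min(K_0,\lfloor p/s\rfloor)$. For $k\le K$, define

$$
\pi^k=\pi^0+\frac{\eta v_k}{4R},\qquad a^k=\frac1{200}\left\{v_k+\frac\eta8\Big(3-\frac{\|v_k\|_2^2}R\Big)\mathbf 1\right\}.
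$$

Each $\pi^k$ is a probability vector that satisfies (A1) and $\sigma^\top\pi^k=0$. Also $\|a^k\|_\infty\le1/128$, and

$$
(a^l)^\top\pi^k=\frac\eta{1600}\left\{3+\frac{\|v_k\|_2^2-\|v_k-v_l\|_2^2}R\right\}\in\Big[0,\frac\eta{400}\Big].
$$

The value at $l=k$ is at least $3\eta/1600>2m$. It exceeds each value at $l\ne k$ by at least $\eta\epsilon^2/1600=2m$.

Give every predictor in $B_l$ the type $a^l$. For $k=0,\dots,K$, let $Q_k$ have these class densities and the prevalences $\pi^k$. For $k\ge1$, (A.4) shows that $Q_k$ and $B_k$ satisfy (A.2) for every category. By Lemma 3, $Q_k(E_k)\ge1-\delta$.

**Step 3: comparing the data laws.** If $N=0$, the data have the same law under all $Q_k$, and (A.3) gives (ii).

In general, the likelihood ratio involves only the pilot labels. The chi-square divergence between $\pi^k$ and $\pi^0$, in either direction, is at most $\eta^2/8$. Hence both $E_{Q_0}(dQ_k/dQ_0)^2$ and $E_{Q_k}(dQ_0/dQ_k)^2$ are at most

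$$
\exp(N\eta^2/8)\le e^{R/4}\delta^{-1/4}=:\Gamma .
$$

The Cauchy–Schwarz inequality gives

$$
(1-\delta)^2\le\Gamma Q_0(E_k),\qquad \{1-Q_0(E_k)\}^2\le\Gamma\delta .
$$

If $\delta\ge e^{-R}$, the first inequality yields $Q_0(E_k)\ge e^{-R/2}/4$. If $\delta<e^{-R}$, then $\Gamma\delta\le e^{-R/2}<1/4$, and the second yields $Q_0(E_k)\ge1/2$. In both cases (A.3) gives $d^*\ge e^{-R/2}sK/4$. Since $s\lfloor p/s\rfloor\ge p/2$ and $\Lambda\le2\eta/m$, part (i) follows. ∎

**LEMMA 4.** *Let $U_1,\dots,U_\ell$ be independent and identically distributed, with mean $\mu\ne0$ and $|U_i|\le\beta$. If $\ell|\mu|\ge100\beta$, then*

$$
\Pr\Big(\bar U^2+\ell^{-2}\sum_iU_i^2\ge\mu^2/200\Big)\ge0.96 .
$$

*Proof of Lemma 4.* Let $v=EU_1^2$. If $v\le\ell\mu^2/100$, Chebyshev's inequality gives $|\bar U|\ge|\mu|/2$ with probability at least $0.96$. Otherwise, since $\operatorname{var}(U_1^2)\le\beta^2v$,

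$$
\Pr\Big(\ell^{-1}\sum_iU_i^2<v/2\Big)\le\frac{4\beta^2}{\ell v}\le\frac{400\beta^2}{\ell^2\mu^2}\le0.04 .
$$

Outside this event, $\ell^{-2}\sum_iU_i^2\ge v/(2\ell)>\mu^2/200$. ∎

*Proof of Theorem 3.* Choose $C$ so that $\ell\ge\max(512000/m^2,\ 1200\sqrt R/m)$.

In any vote, $\operatorname{tr}\Pi\le|S|/16$, so at most $|S|/8$ indices have $\Pi_{jj}>1/2$. At most $|S|/4$ are flagged in all. Each round therefore retains at most half of $S$. There are at most $L$ rounds, and they use at most $2\ell VL\le n_{\min}$ replicates. This proves the size bound.

Condition on the previous rounds and fix $j\in S\cap\mathcal A_r$. We show that one vote flags $j$ with probability at least $3/4$, by bounding three failure probabilities.

First, each group has at most $32R$ members. The probability that the group of $j$ contains another active predictor is at most $32Rs/|S|\le0.08$.

Second, condition on a partition in which $j$ is the only active member of its group, and on $\bar Z$. We may assume $\Pi_{jj}\le1/2$, since otherwise $j$ is flagged. The vector $g_j$ is supported on the group of $j$ and has $\|g_j\|_2\le1$, so $\|g_j\|_1\le\sqrt{32R}$.

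Let $w=(\pi_t)_{t\ne r}$ and $U_i=g_j^\top Z_i'w$. Then $|U_i|\le\sqrt{8R}$. By (1), the mean $\mu$ of $U_i$ satisfies

$$
|\mu|\ge(1-\Pi_{jj})|\tau_{j,r}|-\sqrt{32R}\,b\ge m/4 .
$$

By (A1), $\|w\|_2^2\le2/R$, so $\bar U^2+\ell^{-2}\sum_iU_i^2\le2\Psi_j/R$. Lemma 4 shows that $\Psi_j\ge Rm^2/6400$, except with conditional probability $0.04$.

Third, since $(I-\Pi)\bar Z=0$ and $I-\Pi$ is a contraction,

$$
\sum_{k\in S}\Psi_k\le\|\bar Z'-\bar Z\|_F^2+\ell^{-2}\sum_i\|Z_i'\|_F^2 .
$$

The entries of a replicate are $\pm1/2$, so the right side has expectation at most $|S|R/\ell$. Except with probability $0.1$, it is at most $10|S|R/\ell$. In that case, the number of $k$ with $\Psi_k\ge Rm^2/6400$ is at most $64000|S|/(\ell m^2)\le|S|/8$, and all of them are flagged.

The three failure probabilities sum to $0.22<1/4$. The votes in a round are conditionally independent, so by Hoeffding's inequality $j$ is discarded in that round with probability at most $e^{-V/8}$. A union bound over active predictors and rounds gives total failure probability at most $sLe^{-V/8}\le\delta$. ∎

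*Proof of Theorem 4.* Let $D$ be the largest power of two with $2D\le R-1$. Then $D\ge R/4$.

Suppose that $y_1,\dots,y_{K_0}\in\{-1,1\}^D$ satisfy $|y_k^\top y_l|\le\gamma D$ for $k\ne l$, and let $K=\min(K_0,\lfloor p/s\rfloor)$. Define $v_k\in\mathbb R^R$ by placing $(y_k,-y_k)$ in $2D$ fixed coordinates other than $r$, with zeros elsewhere. Then $\pi^k=(\mathbf 1+v_k/2)/R$ is a probability vector satisfying (A1).

Let $\chi$ equal $-1$ on $[0,1/2)$ and $1$ on $[1/2,1)$, so that $\Omega(1,\chi)=1/4$. Take the predictors independent given $Y$. For $j\in B_l$, give $X_j$ the density $1+32mv_{lt}\chi$ in category $t$. Let all remaining predictors be uniform. In category $r$, every predictor is uniform.

Let $Q_k$ have these class densities and the prevalences $\pi^k$. It is simple. Since $N=0$, all $Q_k$ give the same law $Q_0$ of the data. Under $Q_k$,

$$
\tau_{j,r}=8m\,v_l^\top\pi^k=8m\,y_l^\top y_k/R,\qquad j\in B_l. \tag{A.5}
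$$

On $B_k$ this equals $8mD/R\in[2m,4m]$. Elsewhere its absolute value is at most $\gamma$ times as large. So the gap is at least $3m/2$, and the background is at most $4m\gamma$.

**The bound $Rs$.** Take the $y_k$ to be the rows of a Hadamard matrix of order $D$, so that $K_0=D\ge R/4$. Under $Q_k$, each predictor outside $B_k$ is uniform both given $Y=r$ and given $Y\ne r$. It is therefore independent of $W_r$ and has zero utility. Lemma 3 and (A.3) give $d^*\ge sK/2\ge\min(p,Rs)/8$.

**The exponential bound.** Take a maximal family with $|y_k^\top y_l|\le\gamma D$. Every $y\in\{-1,1\}^D$ has $|y^\top y_k|>\gamma D$ for some $k$. For fixed $k$, the proportion of such $y$ is at most $2\exp(-D\gamma^2/2)$, by Hoeffding's inequality. Hence

$$
K_0\ge\tfrac12\exp(R\gamma^2/8).
$$

If $4m\gamma\le b$, Lemma 3 applies directly and gives $Q_0(E_k)\ge1/2$.

Otherwise $\gamma\le1/(64mn_r)$. In this case we remove the background by adding to category $r$ a component that is too rare to be seen reliably. Fix $k$. Put $\mu_j=32m\,y_l^\top y_k/(R-1)$ for $j\in B_l$ with $l\ne k$, and $\mu_j=0$ for all other $j$. With $\epsilon=1/(4n_r)$, we have $|\mu_j|\le16m\gamma\le\epsilon$. Let $Q_k'$ be $Q_k$ with the density in category $r$ replaced by

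$$
1-\epsilon+\epsilon\prod_{j=1}^p\{1+\mu_j\chi(x_j)/\epsilon\}.
$$

This population is simple. For $j\notin B_k$, the density of $X_j$ is $1+\mu_j\chi$ both given $Y=r$ and given $Y\ne r$. So $X_j$ is independent of $W_r$ and has zero utility. For $j\in B_k$, the marginal densities and the utility (A.5) are unchanged. Lemma 3 gives $Q_k'(E_k)\ge1-\delta$.

The law of the data under $Q_k'$ is within total variation distance $n_r\epsilon=1/4$ of $Q_0$. Hence $Q_0(E_k)\ge1/4$.

In either case, (A.3) gives $d^*\ge sK/4\ge\min\{p,s\exp(R\gamma^2/8)\}/8$. Together with the bound $Rs$, this proves the stated inequality.

When $b=0$, only the Hadamard populations and the $Q_k'$ are used. In these, each predictor outside $B_k$ is independent of $W_r$, and the construction in Lemma 3 preserves that independence. This proves the last assertion. ∎

*Proof of Corollary 1.* In (i), $n_{\min}\asymp n^{1-\xi}$ and $LV=O(n^\alpha\log n)$. The restriction on $\alpha$ gives $(m^{-2}+\sqrt R/m)LV=o(n_{\min})$. Theorem 3 gives the upper bound, and Theorem 4 gives the lower bound.

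In (ii), $mn_r\asymp n^{1-\kappa-\xi}\to\infty$. So $\gamma=1/(64mn_r)$ for large $n$, and $R\gamma^2\asymp n^{2\kappa+3\xi-2}$. Apply Theorem 4. ∎
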